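# Recovering a Nondegenerate Linear Program with Generic Costs from the Optimal Values along Its Central Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear program with data $d=(A,b,c)$ and $n$ variables, the optimal values along the central trajectory form the scalar function

$$z(\mu)=\min\Big\{c^Tx-\mu\sum_{j=1}^n\ln x_j : Ax=b,\ x>0\Big\}.$$

Nunez and Freund bounded the change in $z$ caused by a change in $d$. We ask whether $z$ determines $d$, among instances that have full row rank and are strictly primal and dual feasible.

Suppose that all basic solutions of $Ax=b$ are nondegenerate, that these equations fix no variable, and that $c$ avoids a certain proper algebraic set. We prove that every instance, of any dimensions, that has the same $z$ on an interval has at least as many bases as $d$. If it has the same number and fixes no variable, then it is the same program up to a permutation and positive scaling of the variables. The matrix $A$ may be sparse or structured. If all its maximal minors are nonzero, then $d$ is determined in this sense among all instances with at most $n$ variables. Neither the condition on $c$ nor the restriction on size can be dropped.

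The recovery is unstable. When $\|d\|$ and the reciprocal of the distance to ill-posedness are suitably polynomially bounded, the values of $z$ on $[1,4]$, known to inverse polynomial accuracy, carry $\sqrt n$ bits of information up to logarithmic factors.

## 1 Introduction, notation, and definitions

Let $d=(A,b,c)$ be a real data instance, where $A$ is $m\times n$ and $m\ge1$, and let $p(x)=-\sum_j\ln x_j$. We call $d$ *well-posed* if $A$ has rank $m$ and the systems $Ax=b,\ x>0$ and $A^Ty<c$ both have solutions. For such an instance and each $\mu>0$, the equations

$$Ax=b,\qquad A^Ty+s=c,\qquad x_js_j=\mu\quad(j=1,\dots,n)\tag{1}$$

have exactly one solution $(x(\mu),y(\mu),s(\mu))$ with $x,s>0$. These solutions form the central trajectory. They are real analytic and algebraic in $\mu$. We write $e$ for a vector of ones, $X=\mathrm{diag}(x)$, and $S=\mathrm{diag}(s)$.

The *value function* of $d$ is

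$$z(\mu)=z(\mu;d)=\min\{c^Tx+\mu p(x):Ax=b,\ x>0\},$$

and the minimum is attained at $x(\mu)$. Since $z'(\mu)=p(x(\mu))$, the function $z$ determines

$$f(\mu)=c^Tx(\mu)=z(\mu)-\mu z'(\mu).$$

By analyticity, two value functions that agree on an open interval agree everywhere.

Theorems 4.3 and 4.4 of Nunez and Freund [9] bound the variation of $z$ with $d$ and with $\mu$ in terms of Renegar's condition number. Our subject is the converse question: how much of $d$ can be recovered from $z$?

Some changes of the data clearly leave $z$ alone. We call $d$ and $\bar d=(\bar A,\bar b,\bar c)$ *equivalent* if there is a matrix $M$, the product of a permutation matrix and a positive diagonal matrix, such that

- $M$ maps $\{x:Ax=b\}$ onto $\{x:\bar Ax=\bar b\}$,
- $\bar c^TMx=c^Tx$ whenever $Ax=b$, and
- $|\det M|=1$.

Equivalent instances have the same value function, so recovery can only be up to equivalence.

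A *basis* is a set $B$ of $m$ indices for which $A_B$ is nonsingular, and $\beta(A)$ denotes the number of bases. The *basic solution* $(x^B,y^B,s^B)$ solves the linear equations in (1) with $x^B_j=0$ for $j\notin B$ and $s^B_i=0$ for $i\in B$. No sign conditions are imposed. The *basic value* of $B$ is $v_B=c^Tx^B$. The pair $(A,b)$ is *nondegenerate* if $x^B_i\ne0$ for every basis $B$ and every $i\in B$. A variable is *fixed* if it is constant on $\{x:Ax=b\}$. A fixed variable contributes only an affine function of $\mu$ to $z$.

Bayer and Lagarias [2] observed that the central trajectory is an arc of an algebraic curve. De Loera, Sturmfels, and Vinzant [4] determined the ideal and degree of this curve for generic $b$ and $c$, and showed that it passes through all basic solutions. Theirs is the closest earlier work, and our first step follows their idea of continuing the trajectory beyond the feasible region. They start from the curve in the space of the variables. Here only one scalar function is observed, so continuation yields basic values with no indication of the bases they belong to. Our main task is to restore that structure.

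Recovery from unlabeled numbers occurs in the work of Boutin and Kemper [3] on point configurations and their distances. Inverse optimization in the sense of Ahuja and Orlin [1] is a different problem, in which the constraints and an optimal solution are given. Analyticity of the trajectory at $\mu=0$ is treated by Halická [6]. Denominators like those in our expansion at $\mu=0$ appear in Varchenko's Hamiltonians for hyperplane arrangements [11].

Section 2 continues the trajectory to complex $\mu$ and expands $f$ at each basis. Section 3 contains the recovery results, Theorems 3.1 and 3.2. Section 4 gives examples showing that they need restrictions on cost and size. Section 5 treats inexact values: Theorem 5.1 finds many nearly invisible perturbations of a given instance, and Theorem 5.2 measures the information that remains. We do not treat recovery of a degenerate pair $(A,b)$, and we make no claim of computational efficiency.

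## 2 Properties of the continued central trajectory

In this section we describe the branches of $f$ at $\mu=0$. Lemma 2.1 holds for all well-posed instances, Lemma 2.2 gives an expansion when the basic values are distinct, and Lemma 2.3 concerns generic costs.

The components of the trajectory generate a finite extension of the field $\mathbb C(\mu)$. Let $\Gamma$ be its compact Riemann surface. Then $\mu,x,y,s$, and $f$ are meromorphic on $\Gamma$ and satisfy (1) there.

**Lemma 2.1** *Let $d$ be well-posed and let $Q\in\Gamma$.*

*(i) Every $x_j$ and every $s_j$ has order at least $\min\{0,\mathrm{ord}_Q\,\mu\}$ at $Q$.*

*(ii) If $\mu(Q)=0$, there is a basis $B$ with $\mathrm{supp}\,x^B\subset\mathrm{supp}\,x(Q)$ and $f(Q)=v_B$.*

*(iii) If $\mu(Q)=0$, then for each $j$ exactly one of $x_j(Q)$ and $s_j(Q)$ is zero. The value of $df/d\mu$ at $Q$ is the number of zero components of $x(Q)$.*

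**Proof:** Let $\tau$ be a local coordinate at $Q$, and suppose that $\omega=\min_j\mathrm{ord}_Q\,x_j<\min\{0,\mathrm{ord}_Q\,\mu\}$. The vector $\xi=\lim_{\tau\to0}\tau^{-\omega}x$ is nonzero and satisfies $A\xi=0$. Hence $\xi^Ts=\xi^Tc$ is constant. However,

$$\xi^Ts=\mu\sum_{\xi_j\neq0}\xi_j/x_j=\mu\tau^{-\omega}\big(|\mathrm{supp}\,\xi|+o(1)\big),$$

which tends to zero without vanishing identically. This is a contradiction. The same argument applies to $s$, whose leading vector lies in the row space of $A$ and so has constant inner product with $x$. This proves (i). In particular $x$, $s$, and $y$ are finite wherever $\mu$ is.

For (ii), let $J=\mathrm{supp}\,x(Q)$, so that $b$ lies in the span of the columns of $A_J$. Extend a maximal independent set of these columns to a basis $B$. Then $x^B$ is supported in $J$. Since $s_J(Q)=0$, we obtain $c^Tx^B=b^Ty(Q)=c^Tx(Q)$.

For (iii), put $h_j=d\ln x_j/d\ln\mu$, so that $d\ln s_j/d\ln\mu=1-h_j$. By (i), $h_j(Q)=\mathrm{ord}_Q\,x_j/\mathrm{ord}_Q\,\mu$ lies in $[0,1]$. Differentiating the linear equations in (1) with respect to $\mu$ gives $\dot x^T\dot s=0$ and $\dot f=s^T\dot x$, that is,

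$$\sum_jh_j(1-h_j)=0,\qquad \dot f=\sum_jh_j.$$

Therefore each $h_j(Q)$ is $0$ or $1$, and (iii) follows.
q.e.d.

Let $\chi(\lambda,\mu)$ be the monic minimal polynomial of $f$ over $\mathbb C(\mu)$. Its roots are the values of $f$ on the fibers of $\mu$. By Lemma 2.1(i) these roots are locally bounded, and are $O(|\mu|)$ at infinity. This gives:

**Corollary 2.1** *For every well-posed instance, $\chi$ is a polynomial in both variables, and $\deg_\mu\chi\le\deg_\lambda\chi$. The roots of $\chi(\cdot,0)$ are the numbers $f(Q)$ with $\mu(Q)=0$, and each is a basic value.*

Two bases are *adjacent*, written $B\sim B'$, if they differ by one exchange. Three pairwise adjacent bases form a *triangle*. Its *sign* $\sigma(B,B',B'')$ is $+1$ if $|B\cup B'\cup B''|=m+1$, and $-1$ otherwise.

**Lemma 2.2** *Let $d$ be well-posed with distinct basic values. For each basis $B$, the solutions of (1) near $\mu=0$ and $(x^B,y^B,s^B)$ form a single analytic branch parametrized by $\mu$. On this branch $c^Tx$ equals*

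$$f_B(\mu)=v_B+(n-m)\mu-\mu^2\sum_{B'\sim B}\frac1{v_{B'}-v_B}+2\mu^3\sum_{\{B',B''\}}\frac{\sigma(B,B',B'')}{(v_{B'}-v_B)(v_{B''}-v_B)}+O(\mu^4),\tag{2}$$

*where the last sum is over the unordered pairs that form a triangle with $B$. Moreover, $\chi=\prod_{B\in\mathcal S}(\lambda-f_B(\mu))$ for some nonempty set $\mathcal S$ of bases.*

**Proof:** Let $N$ be the complement of $B$ and let $\alpha=A_B^{-1}A_N$. We use indices $i\in B$ and $j\in N$. The set $B-i+j$ is a basis exactly when $\alpha_{ij}\ne0$, and in that case

$$v_{B-i+j}-v_B=x^B_is^B_j/\alpha_{ij},$$

so $x^B_i$ and $s^B_j$ are nonzero. If row $i$ of $\alpha$ is zero, then $x_i$ is fixed, and $x_i^B>0$ by strict feasibility. Likewise $s^B_j>0$ if column $j$ is zero. Thus all $x_i^B$ and $s_j^B$ are nonzero.

Replace $x_i$ by $x_i/x_i^B$ and $x_j$ by $s_j^Bx_j$, and scale $s$ inversely. In the new variables the primal equations and the objective are

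$$x_B+Tx_N=e,\qquad v_B+e^Tx_N,\tag{3}$$

where $T_{ij}=\alpha_{ij}/(x_i^Bs_j^B)$, that is,

$$T_{ij}=\begin{cases}1/(v_{B-i+j}-v_B)&\text{if }B-i+j\text{ is a basis},\\0&\text{otherwise.}\end{cases}\tag{4}$$

The dual equations become $s_N=e+T^Ts_B$. Hence (1) reduces to

$$x_j\Big(1+\sum_iT_{ij}s_i\Big)=\mu,\qquad s_i\Big(1-\sum_jT_{ij}x_j\Big)=\mu.$$

The Jacobian with respect to $(x_N,s_B)$ at the origin is the identity. The implicit function theorem gives a unique local branch, whose Taylor coefficients are polynomials in $T$.

Let $r_i$ and $k_j$ be the row and column sums of $T$. Substitution gives $s_i=\mu+r_i\mu^2+O(\mu^3)$, and then

$$x_j=\mu-k_j\mu^2+\Big(k_j^2-\sum_iT_{ij}r_i\Big)\mu^3+O(\mu^4).$$

Summing over $j$ gives the terms of (2) up to order two, and the cubic coefficient $\sum_jk_j^2-\sum_ir_i^2$. In this difference the squares $T_{ij}^2$ cancel. Two distinct neighbors $B-i+j$ and $B-i'+j'$ are adjacent exactly when $j=j'$ or $i=i'$, and the triangle has sign $+1$ or $-1$, respectively. This proves (2).

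Finally, let $\mu(Q)=0$ and take $B$ from Lemma 2.1(ii). Then $B\subset\mathrm{supp}\,x(Q)$, so $s(Q)=s^B$, and complementarity gives $x(Q)=x^B$. Thus $f=f_B(\mu)$ near $Q$. Every root of $\chi$ near $\mu=0$ is therefore some $f_B$, and a minimal polynomial has no repeated root.
q.e.d.

We call a well-posed instance *generic* if $(A,b)$ is nondegenerate, no variable is fixed, and the following conditions hold.

**(G1)** The basic values are distinct.

**(G2)** The set $\mathcal S$ in Lemma 2.2 contains every basis.

**(G3)** For every basis $B$ and all coefficients $\gamma,\theta\in\{0,\pm1\}$, each of the expressions

$$\sum_{B'\ne B}\frac{\gamma_{B'}}{v_{B'}-v_B},\qquad\sum_{\{B',B''\}\not\ni B}\frac{\theta_{B'B''}}{(v_{B'}-v_B)(v_{B''}-v_B)},$$

regarded as a rational function of the cost vector, is either nonzero at $c$ or identically zero.

**Lemma 2.3** *Let $(A,b)$ be nondegenerate with no fixed variable. There is a nonzero polynomial $\Delta$ such that every well-posed instance $(A,b,c)$ with $\Delta(c)\ne0$ is generic.*

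**Proof:** The points $x^B$ have different supports, so (G1) fails only on finitely many hyperplanes. Condition (G3) involves finitely many rational functions. It remains to treat (G2), which is a version, with $b$ held fixed, of the irreducibility established in [4].

Let $c$ range over the open set of well-posed costs satisfying (G1), which we may assume is nonempty. Let $\mathcal S$ be a nonempty proper set of bases. The coefficients of the series $\prod_{B\in\mathcal S}(\lambda-f_B(\mu))$ are rational functions of $c$. By Corollary 2.1, it suffices to show that some coefficient of degree greater than $|\mathcal S|$ in $\mu$ is not identically zero.

Suppose otherwise. Multiplying the series by a nonzero polynomial $q(c)$ then gives a polynomial $F(\lambda,\mu,c)$. On the $(n+1)$-dimensional affine space $\{(x,y,\mu):Ax=b\}$, consider the rational function

$$G(x,y,\mu)=F(c^Tx,\mu,c),\qquad\text{where }c=A^Ty+\mu X^{-1}e.$$

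It vanishes on the branch of any $B\in\mathcal S$ for small $\mu\neq0$. As $(c,\mu)$ varies, this branch fills an open set, because the map $(c,\mu)\mapsto(x,y,\mu)$ has the smooth left inverse just displayed. Hence $G$ is identically zero.

Now evaluate $G$ on the branch of a basis $B\notin\mathcal S$ and let $\mu\to0$. We obtain $q(c)\prod_{B'\in\mathcal S}(v_B-v_{B'})=0$ on an open set of costs, which contradicts (G1).
q.e.d.

## 3 Recovery of the data from optimal values

This section presents the two recovery theorems. In both, the second instance $\bar d$ need not be generic or nondegenerate, and its dimensions $\bar m\times\bar n$ are not given.

**Theorem 3.1** *Let $d$ be generic, and let $\bar d$ be a well-posed instance with $z(\mu;\bar d)=z(\mu;d)$ on an open interval. Then $\beta(\bar A)\ge\beta(A)$. If equality holds and $\bar d$ has no fixed variable, then $\bar d$ is equivalent to $d$.*

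Thus, among instances without fixed variables, a generic instance is the unique smallest realization of its value function. By Lemma 2.3, only the cost vector has to be chosen generically. The theorem applies, for example, to the cube and to nondegenerate transportation and network flow problems without fixed variables.

The proof reads the basic values from the constant terms of (2), the adjacencies from the quadratic terms, and the layout of the tableau from the cubic terms.

**Proof of Theorem 3.1:** *Step 1: the basic values.* The two instances have the same $f$, and so the same $\chi$. By (G1) and (G2), $\chi(\cdot,0)$ has $\beta(A)$ distinct roots. By Corollary 2.1, each is a basic value of $\bar d$. Hence $\beta(\bar A)\ge\beta(A)$.

Assume now that equality holds and that $\bar d$ has no fixed variable. The basic values of $\bar d$ are then exactly the $v_B$, each occurring once. Identify each basis of $\bar A$ with the basis of $A$ that has the same value. Lemma 2.2 applies to $\bar d$, and comparison of the two factorizations of $\chi$ gives

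$$\bar f_B=f_B\quad\text{for every }B.\tag{5}$$

The linear terms show that $\bar n-\bar m=n-m$.

We will use the following fact about $d$. If $B\sim B'$, the line through $x^B$ and $x^{B'}$ is

$$\{x:Ax=b,\ x_j=0\text{ for }j\notin B\cup B'\}.$$

By nondegeneracy, $x^{B''}$ lies on this line exactly when $B''\subset B\cup B'$. Consequently, on any line $\Lambda\subset\mathbb R^n$, either all the basic solutions are pairwise adjacent or no two are. Also, a triangle has sign $+1$ exactly when its three points are collinear.

For a line $\Lambda=\{x^0+tu:t\in\mathbb R\}$, we write $B\in\Lambda$ if $x^B=x^0+t_Bu$ for some $t_B$.

*Step 2: the adjacencies.* Let $\gamma_{BB'}$ be the indicator of adjacency in $d$ minus the indicator of adjacency in $\bar d$. The quadratic terms in (5) give

$$\sum_{B'\ne B}\frac{\gamma_{BB'}}{c^T(x^{B'}-x^B)}=0\quad\text{for every }B.$$

By (G3), these are identities in $c$. Fix $\Lambda$ and $B\in\Lambda$. Multiply by $c^Tu$, and let $c$ tend to a general point of the hyperplane $c^Tu=0$. Only the terms with $B'\in\Lambda$ survive, so

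$$\sum_{B'\in\Lambda,\ B'\ne B}\frac{\gamma_{BB'}}{t_{B'}-t_B}=0.$$

Multiply by $t_B$ and sum over $B\in\Lambda$. Each unordered pair contributes $-\gamma_{BB'}$, so the sum of $\gamma$ over the pairs in $\Lambda$ is zero.

By the fact above, these numbers are either all nonnegative or all nonpositive. They therefore vanish. Every pair lies on some line, so the two instances have the same adjacencies and the same triangles.

*Step 3: the signs.* Put $\theta=(\sigma-\bar\sigma)/2$ on triangles and $\theta=0$ on other triples. The cubic terms in (5) give

$$\sum_{\{B',B''\}}\frac{\theta(B,B',B'')}{(v_{B'}-v_B)(v_{B''}-v_B)}=0\quad\text{for every }B.\tag{6}$$

By (G3), these too are identities in $c$. For $B\in\Lambda$, multiply by $(c^Tu)^2$ and pass to the limit as before. This gives

$$\sum_{\{B',B''\}\subset\Lambda}\frac{\theta(B,B',B'')}{(t_{B'}-t_B)(t_{B''}-t_B)}=0.\tag{7}$$

Any three distinct numbers satisfy

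$$\frac{t_1^2}{(t_2-t_1)(t_3-t_1)}+\frac{t_2^2}{(t_1-t_2)(t_3-t_2)}+\frac{t_3^2}{(t_1-t_3)(t_2-t_3)}=1.\tag{8}$$

Multiply (7) by $t_B^2$ and sum over $B\in\Lambda$. By (8), the sum of $\theta$ over the triangles in $\Lambda$ is zero. These triangles have $\sigma=+1$, so $\theta\ge0$ on them. Hence $\theta$ vanishes on every triangle with $\sigma=+1$.

Next multiply (6) by $v_B^2$ and sum over all bases. By (8), the sum of $\theta$ over all triangles is zero. The remaining triangles have $\sigma=-1$, so $\theta\le0$ on them. We conclude that $\bar\sigma=\sigma$.

*Step 4: the data.* Both linear programs have the optimal value $\lim_{\mu\to0}f(\mu)$. Each has a basis that is primal and dual feasible, and our identification matches these two bases. Let $T$ and $\bar T$ be the matrices (4) at this basis.

By Step 2, $T$ and $\bar T$ have the same nonzero entries, and these entries are distinct. By Steps 2 and 3, two of them share a column of $T$ exactly when they share a column of $\bar T$, and likewise for rows. Neither matrix has a zero row, because no variable is fixed. Both have $n-m$ columns. Therefore $\bar T$ is obtained from $T$ by permuting rows and columns.

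At an optimal basis the scaling that leads to (3) is positive. There is thus a matrix $M$ with the first two properties in the definition of equivalence. It follows that $z(\mu;\bar d)=z(\mu;d)-\mu\ln|\det M|$, and so $|\det M|=1$.
q.e.d.

Applying the theorem in both directions gives:

**Corollary 3.1** *Two generic instances, of any dimensions, have the same value function if and only if they are equivalent.*

When $A$ is in general position, size can be measured by the number of variables.

**Theorem 3.2** *Let $d$ be generic, and suppose that every $m\times m$ minor of $A$ is nonzero. Let $\bar d$ be a well-posed instance with the same value function. Then $\bar n\ge n$, and if $\bar n=n$, then $\bar d$ is equivalent to $d$.*

For $1\le m<n$, the assumptions on $(A,b)$ hold almost everywhere. The number of equations of $\bar d$ is not prescribed.

**Proof of Theorem 3.2:** Let $\bar\Gamma$ be the surface of $\bar d$. By (G2) and Corollary 2.1, for each of the $\binom nm$ bases $B$ of $A$ there is a point $Q_B\in\bar\Gamma$ over $\mu=0$ near which $\bar f=f_B(\mu)$. By (2) and Lemma 2.1(iii), the set

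$$Z_B=\{j:\bar x_j(Q_B)=0\}=\mathrm{supp}\,\bar s(Q_B)$$

has $n-m\ge1$ elements. If $Z_B=Z_{B'}$, then $v_B-v_{B'}=\bar x(Q_B)^T\bar s(Q_{B'})=0$, so $B=B'$. Hence $\binom{\bar n}{n-m}\ge\binom n{n-m}$, and $\bar n\ge n$.

Suppose that $\bar n=n$. Then every set $Z$ of $n-m$ indices occurs. Write $\bar x^Z,\bar s^Z$ for the corresponding vectors, and fix one such $Z$.

For a fixed $i\notin Z$, the vectors $\bar x^{Z-j+i}-\bar x^Z$ with $j\in Z$ lie in the null space of $\bar A$. Their restrictions to $Z$ are nonzero multiples of distinct unit vectors. Thus $n-\bar m\ge n-m$. Similarly, for a fixed $j\in Z$, the vectors $\bar s^{Z-j+i}-\bar s^Z$ with $i\notin Z$ are independent and lie in the row space of $\bar A$. Thus $\bar m\ge m$.

It follows that $\bar m=m$ and $\beta(\bar A)\le\binom nm=\beta(A)$. No variable of $\bar d$ is fixed, since each vanishes at some $Q_B$ and is positive on the trajectory. Theorem 3.1 now applies.
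q.e.d.

A dimension count of the kind used by Sontag [10] shows that finitely many exact values suffice when the dimensions are known.

**Corollary 3.2** *Let $d$ be as in Theorem 3.2 and let $q=m(n-m)+3$. For almost every $(\mu_1,\dots,\mu_q)>0$, every well-posed $m\times n$ instance whose value function agrees with that of $d$ at $\mu_1,\dots,\mu_q$ is equivalent to $d$.*

**Proof:** Scaling an instance by its central point at $\mu=1$ puts its value function in the form

$$z_\omega(\mu)=a_0+a_1\mu+\min\{e^Tu+\mu p(u):u\in e+L,\ u>0\},$$

where $L$ is a subspace of dimension $n-m$. The parameter $\omega=(a_0,a_1,L)$ ranges over a semialgebraic set of dimension $q-1$. This family is definable in the real exponential field, which is o-minimal [12].

If $z_\omega\not\equiv z$, the two functions agree on a discrete definable set, hence on a finite set. Therefore the set

$$\{(\omega,\mu_1,\dots,\mu_q):z_\omega\not\equiv z,\ z_\omega(\mu_i)=z(\mu_i)\text{ for all }i\}$$

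has finite fibers over $\omega$. By the dimension theory of definable sets [5, Chapter 4], it and its projection to $\mathbb R^q$ have dimension at most $q-1$. The projection thus has measure zero. Outside it, agreement at the $q$ points forces $z_\omega\equiv z$, and Theorem 3.2 applies.
q.e.d.

## 4 Instances that share a value function

This section shows that the theorems above need their restrictions on cost and on size. We begin with the cost.

**Proposition 4.1** *For $0<t<1/2$, the instances*

$$A=\begin{bmatrix}1&0&t&1-t\\0&1&1-t&t\end{bmatrix},\qquad b=(1,1)^T,\qquad c=(0,0,1,1)^T$$

*are well-posed, have nondegenerate $(A,b)$, and have all maximal minors nonzero. They are pairwise inequivalent and have the same value function.*

**Proof:** The feasible region is bounded and contains a positive point. No two of the five columns of $[A\ b]$ are parallel. This proves the first assertion.

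By symmetry, the central point has the form $(1-u,1-u,u,u)$. Hence

$$z(\mu)=2\min_{0<u<1}\{u-\mu\ln(u(1-u))\}$$

for every $t$. The set of basic values, $\{0,2,1/t,1/(1-t)\}$, is preserved by equivalence and determines $t$.
q.e.d.

The next example shows that even a generic instance can share its value function with a larger program of a different shape. For $n=3$, it pairs a triangle with a rectangle that has two redundant constraints.

**Proposition 4.2** *Let $n\ge3$ and $c_1<\dots<c_n$. The instance $(e^T,1,c)$ has the same value function as a well-posed instance with $n(n-1)$ variables, none of them fixed, whose feasible region is affinely a box of dimension $n-1$.*

**Proof:** We use Jacobi's elliptic coordinates. The identity

$$\sum_{i=1}^n\frac{x_i}{t-c_i}=\frac{\prod_{r=1}^{n-1}(t-\xi_r)}{\prod_{i=1}^n(t-c_i)}$$

defines a bijection between the open simplex and the box $c_r<\xi_r<c_{r+1}$, $r=1,\dots,n-1$. Taking residues and expanding at $t=\infty$ give

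$$x_i=\frac{\prod_r|c_i-\xi_r|}{\prod_{j\ne i}|c_i-c_j|},\qquad c^Tx=\sum_ic_i-\sum_r\xi_r.$$

Put $w_{ir}=\kappa(\xi_r-c_i)$ for $i\le r$ and $w_{ir}=\kappa(c_i-\xi_r)$ for $i>r$. Choose the constant $\kappa>0$ so that $\prod_{i,r}w_{ir}=\prod_ix_i$ on the box.

As $\xi$ ranges over $\mathbb R^{n-1}$, the vector $w$ ranges over an affine space, and $w>0$ exactly on the box. This space misses the origin, since $w_{rr}+w_{r+1,r}$ is a positive constant. The affine function $\sum_ic_i-\sum_r\xi_r$ is therefore a linear function of $w$.

The resulting program in $w$ has a bounded feasible region with a positive point, so it is well-posed when written with independent equations. The bijection preserves both the objective and the barrier.
q.e.d.

## 5 Bounds on what approximate optimal values reveal

This section shows that the recovery of Section 3 is highly unstable, even for well-conditioned data.

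All vector norms are Euclidean, matrix norms are operator norms, and $\|d\|=\max\{\|A\|,\|b\|,\|c\|\}$. For a well-posed instance, $\rho(d)>0$ denotes its distance to the instances that are not well-posed. Following [9], put

$$\mathcal C(d)=\|d\|/\rho(d),\qquad\mathcal K_\mu(d)=\mathcal C(d)^2+\mu n/\rho(d).$$

Theorem 3.1 and Proposition 4.2 of [9] state that

$$\|x(\mu)\|,\ \|y(\mu)\|\le\mathcal K_\mu(d),\qquad\|s(\mu)\|\le2\|d\|\mathcal K_\mu(d),\qquad\sigma_{\min}(A)\ge\rho(d).\tag{9}$$

By Corollary 3.1 of [9], every instance within $\rho(d)/2$ of $d$ has $\|\bar x(\mu)\|,\|\bar y(\mu)\|\le9\mathcal K_\mu(d)$.

We first record a complex version of the usual short-step estimate. Related bounds underlie power series methods such as [8]. Put $\eta=1/(8\sqrt n)$.

**Lemma 5.1** *Let $d$ be well-posed and let $\nu>0$. The trajectory extends holomorphically to the disc $|\mu/\nu-1|<3\eta$, and there*

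$$\|X(\nu)^{-1}x(\mu)-e\|\le\tfrac12,\qquad\|S(\nu)^{-1}s(\mu)-e\|\le\tfrac12.$$

**Proof:** Let $\Pi$ be the orthogonal projection onto the null space of $AX(\nu)$, and let $\Pi'=I-\Pi$. With $x=X(\nu)(e+\Pi w)$ and $s=S(\nu)(e+\Pi'w)$, system (1) becomes

$$w=(\mu/\nu-1)e-(\Pi w)\circ(\Pi'w),$$

where $\circ$ is the componentwise product. On the complex ball $\|w\|\le1/2$, the right side has norm at most $3/8+1/8$ and Lipschitz constant at most $1/\sqrt2$. Its iterates from $w=0$ are polynomials in $\mu$ and converge uniformly. For real $\mu$ the limit gives a positive solution of (1), which is the central point.
q.e.d.

Since $\ln(1+\eta)\ge1/(9\sqrt n)$, an interval $[\mu_0,\mu_1]$ is covered by at most

$$\ell=\lceil9\sqrt n\ln(\mu_1/\mu_0)\rceil$$

intervals $[\nu,(1+\eta)\nu]$, with *nodes* $\nu\in[\mu_0,\mu_1]$ starting at $\mu_0$. At each node we expand in powers of $(\mu/\nu-1)/(3\eta)$. Suppose that a holomorphic function has norm at most $H$ on the disc of Lemma 5.1. By Cauchy's estimate, its coefficients have norm at most $H$, and on $[\nu,(1+\eta)\nu]$ its first $r$ terms approximate it within

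$$\tfrac32\,3^{-r}H.\tag{10}$$

**Theorem 5.1** *Let $d$ be well-posed, let $0<\mu_0<\mu_1$, and let $r\ge1$ be an integer with $k=r\ell<\min\{m,n-m\}$. There is a linear space $\mathcal V$ of $m\times n$ matrices, of dimension at least $(m-k)(n-m-k)$, such that the instances $d_E=(A+E,b,c)$ with $E\in\mathcal V$ and $\|E\|\le\rho(d)/2$ have the following properties.*

*(i) For all $\mu\in[\mu_0,\mu_1]$,*

$$|z(\mu;d_E)-z(\mu;d)|\le7\cdot3^{-r}\,\|d\|\,\mathcal K_{\mu_1}(d)^2.$$

*(ii) At most $n!$ of these instances lie in any one equivalence class.*

*(iii) If $\|E\|=\rho(d)/2$, some unit vector in the null space of $A$ is at distance at least $1/(3\mathcal C(d))$ from the null space of $A+E$.*

For example, let $m=n/2$, let $\mu_1/\mu_0$ be fixed, and let $n$ be large. We can take $r$ of order $\sqrt n$ with $k\le n/4$. Then $A$ can be moved a distance $\rho(d)/2$ in a space of at least $n^2/16$ dimensions, while the factor $3^{-r}$ in (i) is exponentially small in $\sqrt n$.

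**Proof of Theorem 5.1:** Write $K=\mathcal K_{\mu_1}(d)$. Let $U$ and $W$ be spanned by the first $r$ Taylor coefficients of $x(\mu)$ and of $y(\mu)$, respectively, at all the nodes. Both spaces have dimension at most $k$. On each disc, Lemma 5.1 and (9) give

$$\|x(\mu)-x(\nu)\|\le K/2,\qquad\|y(\mu)-y(\nu)\|\le\|s(\mu)-s(\nu)\|/\rho(d)\le\mathcal C(d)K.$$

By (10), and since $\mathcal C(d)\ge1$, the distances from $x(\mu)$ to $U$ and from $y(\mu)$ to $W$ are at most $\frac32 3^{-r}\mathcal C(d)K$ on $[\mu_0,\mu_1]$. Define

$$\mathcal V=\{E:EU=0,\ E^TW=0,\ EA^T=0\}.$$

This space has at least the stated dimension.

Let $(x,y)$ and $(\bar x,\bar y)$ be the central points of $d$ and $d_E$ at $\mu$. The Lagrangians $L(u,v)=c^Tu+\mu p(u)+v^T(b-Au)$ and $\bar L(u,v)=L(u,v)-v^TEu$ satisfy

$$z=L(x,\bar y)\ge\bar z+\bar y^TEx,\qquad\bar z=\bar L(\bar x,y)\ge z-y^TE\bar x,$$

as in the proof of Theorem 4.3 of [9]. Hence

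$$|z-\bar z|\le9K\cdot\frac{\rho(d)}2\cdot\frac32\,3^{-r}\mathcal C(d)K,$$

which proves (i).

All the $d_E$ have the same central point at $\mu_0$, because $x(\mu_0)\in U$ and $y(\mu_0)\in W$. An equivalence between two of them must fix $x(\mu_0)$, and so is determined by its permutation. Moreover, the null space of $A+E$ determines $E$. Indeed, if $A+E'=R(A+E)$, multiplication on the right by $A^T$ gives $R=I$. This proves (ii).

Finally, $E$ vanishes on the row space of $A$, so it attains its norm at a unit vector $u$ with $Au=0$. The distance from $u$ to the null space of $A+E$ is at least $\|E\|/\|A+E\|$, and (iii) follows.
q.e.d.

Our last result counts the value functions that can be told apart. The use of such counts to quantify instability follows Mandache [7]. Consider the well-posed instances with $n$ variables, $\|d\|\le R$, and $\rho(d)\ge1/R$. Let $\mathcal N(n,R,\epsilon)$ be the largest number of them whose value functions are pairwise more than $\epsilon$ apart in the maximum norm on $[1,4]$.

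**Theorem 5.2** *There are absolute constants $g_1,g_2>0$ such that, for all sufficiently large $n$, all $R\ge5n^2$, and all $0<\epsilon\le1$,*

$$g_1\sqrt{n/\ln n}\ \le\ \log_2\mathcal N(n,R,\epsilon)\ \le\ g_2\sqrt n\,\ln^2(nR/\epsilon).$$

By Theorem 3.2, exact values can determine about $n^2/4$ real parameters. When $R$ and $1/\epsilon$ are polynomial in $n$, approximate values carry only $\sqrt n$ bits up to logarithmic factors, and the exponent $1/2$ is sharp.

**Proof of Theorem 5.2:** We begin with the upper bound. By (9) and $x_js_j=\nu$, the numbers $x_j(\nu)$ and $1/x_j(\nu)$ are at most $(nR)^{O(1)}$ at every node. By Lemma 5.1, $z=c^Tx+\mu p(x)$ is holomorphic on each disc and bounded there by some $H=(nR)^{O(1)}$.

Choose $r=O(\ln(H/\epsilon))$ so that (10) is at most $\epsilon/4$. At each of the $O(\sqrt n)$ nodes, round the first $r$ coefficients down to multiples of $\epsilon/4$. This record has $O(\sqrt n\ln^2(H/\epsilon))$ bits. Two functions with the same record differ by at most $2(\epsilon/4)+\frac32(\epsilon/4)<\epsilon$. The upper bound follows.

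For the lower bound, put

$$k=\Big\lfloor\tfrac14\sqrt{n/\ln n}\Big\rfloor,\qquad q=n-2k,\qquad\delta=\frac q{2k^2}.$$

For $\omega\in\{0,1\}^k$, let $a_j=\delta(2k+2j-2+\omega_j)$, which lies in $[2k\delta,4k\delta]$. Consider the program

$$\min\Big\{-\sum_{j=1}^ka_jx_j:\ x_j+w_j=1\ (j\le k),\ \ \sum_{j=1}^kx_j+\sum_{l=1}^qu_l=2k,\ \ x,w,u\ge0\Big\}.$$

We first check its conditioning for large $n$. Its data have norm at most $2n$. Its matrix contains an identity submatrix, so $\sigma_{\min}(A)\ge1$. The feasible point $x=w=e/2$, $u=(3k/2q)e$ has all entries in $[1/n,1]$. After a data perturbation of norm at most $1/(5n^2)$, the equations can be restored by moving this point a distance at most $2(1+\sqrt n)/(5n^2)<1/n$. Also $A^Te\ge e$, so the perturbed matrix satisfies $\bar A^Te>0$, which gives strict dual feasibility. Thus $\rho(d)\ge1/(5n^2)$.

Dualizing the last equation gives

$$z_\omega(\mu)=\max_{\lambda>0}\Big\{G(\lambda,\mu)+\sum_j\psi_\mu(\lambda-a_j)\Big\},\qquad\psi_\mu(t)=\min_{0<x<1}\{tx-\mu\ln(x(1-x))\},$$

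where $G$ does not depend on $\omega$. The derivative $\psi_\mu'(t)$ is the minimizing $x$. It is at least $1/2$ for $t\le0$, and lies in $(0,\mu/t)$ for $t>0$.

The maximizer $\lambda_\omega(\mu)$ satisfies $q\mu/\lambda=\sum_lu_l\in(k,2k)$, so

$$k\delta\mu<\lambda_\omega(\mu)<2k\delta\mu.$$

By continuity, it takes every value in $[2k\delta,4k\delta]$ as $\mu$ ranges over $[1,4]$.

Let $\omega\ne\omega'$, and let $j$ be the last index at which they differ, say with $a_j'=a_j+\delta$. Choose $\mu\in[1,4]$ with $\lambda_{\omega'}(\mu)=a_j$. Then

$$z_\omega(\mu)-z_{\omega'}(\mu)\ge\sum_{i\le j}\big(\psi_\mu(a_j-a_i)-\psi_\mu(a_j-a_i')\big).$$

The term $i=j$ is at least $\delta/2$. For $i<j$, both arguments are at least $\delta(j-i)$ and differ by at most $\delta$, so that term is at least $-4/(j-i)$. The sum is therefore at least $\delta/2-4(1+\ln k)$.

Since $\delta\ge(8-o(1))\ln n$ and $\ln k\le\frac12\ln n$, this exceeds $1$ for large $n$. Hence $\mathcal N(n,R,\epsilon)\ge2^k$.
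q.e.d.
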